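\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator*{\E}{\mathbf{E}}

\title{Learning Depth-$3$ Circuits of Nearly Exponential Top Fan-in\\
with Polynomial Savings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Fatehpuria, Patel and Servedio \cite{CFPS26} recently gave a randomized
online mistake-bound algorithm that learns depth-three circuits of size
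$n^\gamma$ in time $2^{n-\Omega(n/\gamma)}$. We strengthen this theorem in two
directions, using deterministic algorithms.

First, polynomial savings persist for far larger circuits. If each middle gate
has fan-in at most $n^\gamma$, then the top fan-in may be as large as
$2^{n^{1-\eps}}$, and the running time is
\[
2^{n-\Omega(\eps n/\gamma)}.
\]
This gives polynomial savings for polynomial-size depth-four circuits in which
the gates feeding the output have fan-in $n^{1.99}$. It also gives them for
polynomial-size circuits of any constant depth with $O(n)$ gates above the
bottom layer. Second, for monotone depth-three circuits of size $n^\gamma$ we
improve the order of the savings, to $\Omega(n\log\gamma/\gamma)$.

Our main tool is a new way to approximate CNFs. The probability that a random
set hits a family of small sets is a polynomial in the sampling rate. We bound
this polynomial on a region of the complex plane, and recover the value of the
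CNF by analytic continuation.
\end{abstract}

\section{Introduction}

Learning circuits without distributional assumptions is one of the oldest goals
of computational learning theory \cite{Val84,Lit88}. Subexponential-time
algorithms are known for polynomial-size DNF formulas \cite{KS04} and for
constant-depth circuits of linear size \cite{BKT21}. None is known for
depth-three circuits of arbitrary polynomial size.

Servedio and Tan \cite{ST17} proposed to measure progress on such classes by the
\emph{savings} $s(n)$ in a running time of $2^{n-s(n)}$. For polynomial-size
depth-three circuits they obtained savings $\Omega(n/\log n)$ in the online
mistake-bound model. Chen, Fatehpuria, Patel and Servedio \cite{CFPS26} raised
this to $\Omega(n/\gamma)$ for size $n^\gamma$. Their algorithm is polynomially
faster than memorizing the truth table, and to our knowledge it is the fastest
one known.

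\medskip
\noindent{\bf Prior work: The approach of \cite{CFPS26}.}
Write the target as an OR of $s$ CNFs. The argument of \cite{CFPS26} has three
steps.
\begin{enumerate}
\item As in \cite{ST17}, a random set of $\ell$ live variables splits $\zo^n$
into subcubes. On nearly every subcube, all clauses have width
$k=O(\gamma\log n)$ outside a small \emph{width-reducing set} of variables.
\item Each CNF is approximated pointwise, with error $\delta\approx1/s$, by a
combination of functions that each ignore $\Omega(n/\gamma)$ variables.
\item Perceptron is run on each subcube, with features that record the values of
blocks of variables.
\end{enumerate}
The second step applies a Chebyshev polynomial to a random walk. In its basic
form it approximates a width-$k$ CNF in degree
\begin{equation}\label{eq:old}
O\big(\ell^{k/(k+1)}\log^{2/(k+1)}(1/\delta)\big).
\end{equation}
This leaves room for some superpolynomial values of $s$, but it is vacuous once
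$s\ge2^{\sqrt\ell}$. The earlier bound
$O(2^{k/2}\ell^{k/(k+1)}\log^{1/(k+1)}(1/\delta))$ of Sherstov \cite{She20}
depends better on $\delta$, but is vacuous at logarithmic width. Other recent
decompositions of CNFs, such as that of Li and Zhong \cite{LZ26}, are aimed at
circuit lower bounds.

\subsection{Our main results: Larger circuits, and larger savings for monotone
circuits}

The \emph{top fan-in} of an OR-AND-OR or AND-OR-AND circuit is the fan-in of its
output gate. Its \emph{middle fan-in} is the largest fan-in of a gate feeding
the output. We never restrict the bottom fan-in.

In the next two theorems, $\gamma\ge1$ and $\eps\in(0,1]$ are constants, the
ratio $\gamma/\eps$ exceeds a suitable absolute constant, and $n$ is
sufficiently large. The condition on the ratio can always be met by increasing
$\gamma$.

\begin{theorem}\label{thm:main}
Depth-three circuits with middle fan-in at most $n^\gamma$ and top fan-in at
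most $n^\gamma\cdot2^{n^{1-\eps}}$ can be learned by a deterministic online
mistake-bound algorithm in time
\[
2^{\,n-\eps n/(20\gamma)}.
\]
\end{theorem}

\begin{theorem}\label{thm:mono}
If the circuits in Theorem~\ref{thm:main} are monotone, then they can be learned
by a deterministic online mistake-bound algorithm in time
\[
2^{\,n-c\,(\eps/\gamma)\log(\gamma/\eps)\,n},
\]
where $c>0$ is an absolute constant.
\end{theorem}

\begin{remark}
The case $\eps=1$ already contains all circuits of size $n^\gamma$. For these,
Theorem~\ref{thm:main} derandomizes the theorem of \cite{CFPS26} and replaces
the (unoptimized) savings $n/(6144\gamma)$ of its proof by $n/(20\gamma)$. We do
not improve the \emph{order} $1/\gamma$ for non-monotone circuits. Our
asymptotic gains are the increase in size from $n^\gamma$ to $2^{n^{1-\eps}}$,
and the factor $\log\gamma$ for monotone circuits.
\end{remark}

A top gate this large can absorb further layers of a circuit. Call a gate a
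\emph{bottom gate} if all of its inputs are literals.

\begin{corollary}\label{cor:deeper}
Fix $\gamma\ge1$, $\eps\in(0,1]$ and $d\ge3$. The following AND/OR circuits of
size $n^\gamma$ can be learned deterministically in the online mistake-bound
model:
\begin{itemize}
\item[(a)] depth-four circuits in which each gate feeding the output has fan-in
at most $n^{2-2\eps}$, in time $2^{n-\Omega(\eps n/\gamma)}$;
\item[(b)] depth-$d$ circuits in which all but $O(n)$ gates are bottom gates, in
time $2^{n-\Omega(2^{-d}n/\gamma)}$.
\end{itemize}
\end{corollary}

\medskip
\noindent{\bf The central tool: Extrapolating hitting probabilities.}
We keep the three-step plan of \cite{CFPS26}, but replace the random walk by an
extrapolation theorem (Theorem~\ref{thm:extrap}). One consequence is that
width-$k$ CNFs can be approximated in degree
\begin{equation}\label{eq:new}
O\big(\ell^{2k/(2k+1)}\log^{1/(2k+1)}(1/\delta)\big).
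\end{equation}
For constant $\delta$ this is weaker than \eqref{eq:old}. However, it remains
nontrivial when $\delta=2^{-\ell^{1-\eps}}$ and $k$ is a small multiple of
$\eps\log\ell$, where both earlier bounds are vacuous.

\section{Technical Overview}

\subsection{The new approximator for width-$k$ CNFs}

Fix a CNF $g$ and an input $x$, and let $\calH$ consist of the variable sets of
the clauses that $x$ falsifies. Erase each variable independently with
probability $1-\theta$, and discard every clause that contains an erased
variable. The remaining CNF accepts $x$ exactly when the erased set hits every
member of $\calH$. Let $P(\theta)$ be the probability of this event. Then
$P(1)=g(x)$. For $\theta\le1-p$, on the other hand, $P(\theta)$ is an average of
functions of $x$ that typically ignore about a $p$ fraction of the variables or
more.

We therefore extrapolate from $\theta\le1-p$ to $\theta=1$. Moitra and Saks
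\cite{MS13} used complex analysis to invert erasures in this spirit, for
population recovery. What makes it possible here is that $|P(u^{1/(2k)})|\le1$
on the whole disk $|u-1|<1$, however many clauses there are. Classical
interpolation with a Blaschke product then achieves error $\delta$ with
coefficients of total magnitude
\[
\exp\big(O((1-p)^{-2k}\log(1/\delta))\big).
\]
When $\log(1/\delta)=n^{1-\eps}$, this is $2^{o(n)}$ for a suitable
$p=\Theta(\eps\log n/k)$.

\subsection{Deterministic learning in time $2^{n-\Omega(\eps n/\gamma)}$}

Instead of sampling the live variables, we let the input choose them. The
variables are grouped into triples, and the first bit of each triple selects
which of the other two is live. This is the selector gadget familiar from
\cite{KP97}. It defines one fixed partition of $\zo^n$ into subcubes, and a
random subcube of this partition shortens clauses as a random restriction would.

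\subsection{The extra logarithmic factor for monotone circuits}

In a monotone CNF, erasing a variable has the same effect as setting it to $1$.
The resulting string need not reveal \emph{which} variables were changed. Hiding
a changed position inside a block of size about $1/p$ loses $\log(1/p)$ bits of
information, whereas an erasure loses only one.

The difficulty is that enumerating all choices of changed positions would use up
this gain. We avoid the enumeration with the syndromes of the Hamming code. Each
variable is labeled by the syndrome that its block would have if it were
flipped, and we sample labels instead of variables. Labels are shared across
many blocks, so there are few of them. The labeling depends on $x$, but this is
harmless because our extrapolation coefficients do not depend on $\calH$.

\section{Preliminaries}

Logarithms are to base two unless written $\ln$. No variable occurs twice in a
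clause. The empty clause is $0$ and the empty CNF is $1$. We write $Z\sim t$ for
a random subset of a ground set that contains each element independently with
probability $t$. A set \emph{hits} a family $\calH$ if it intersects every
member of $\calH$.

\subsection{The learning model: online mistake-bound learning}

We use the model of \cite{ST17,CFPS26}. The learner holds a hypothesis. As long
as the hypothesis differs from the target $F:\zo^n\to\zo$, an adversary supplies
a point where they differ, and the learner updates. We bound the running time by
the number of mistakes times the worst-case time to evaluate and update a
hypothesis. Polynomial savings in this model transfer to distribution-free PAC
learning; see \cite{ST17}.

\subsection{Perceptron}

Let $\Lambda$ be an indexed family of maps $\lambda:\zo^\ell\to\zo^\ell$. We use
one feature $\ind[\lambda(x)=y]$ for each pair $(\lambda,y)$. The feature vector
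$\Phi(x)$ then has exactly $|\Lambda|$ nonzero entries. For our families these
entries can be listed in time $|\Lambda|\poly(\ell)$. By storing only the
nonzero weights in a search tree, Perceptron can predict and update within the
same time bound.

For $f:\zo^\ell\to\mathbb R$, let $\|f\|_\Lambda$ be the least Euclidean norm of
a vector $w$ such that $f(x)=w\cdot\Phi(x)$ for all $x$, or $\infty$ if there is
no such vector. This quantity is homogeneous and obeys the triangle inequality.
If $\lambda\in\Lambda$ and $|h|\le1$, then clearly
\begin{equation}\label{eq:norm}
\|h\circ\lambda\|_\Lambda^2\le
\#\{y\in\mathrm{range}(\lambda):h(y)\ne0\}.
\end{equation}
In this notation the Perceptron convergence theorem reads as follows.

\begin{lemma}[\cite{Nov62}]\label{lem:perc}
Let $f:\zo^\ell\to\zo$, and suppose that $(2f(x)-1)Q(x)\ge1/2$ for all $x$. Then
Perceptron with the features $\Phi$ makes at most $4|\Lambda|\,\|Q\|_\Lambda^2$
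mistakes on any sequence of examples labeled by $f$.
\end{lemma}

\section{Approximating Width-$k$ CNFs by Analytic Continuation}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:extrap}
Let $k\ge1$ be an integer, let $p\in[0,1)$ and $\delta\in(0,1/2]$, and put
$N=\lceil2(1-p)^{-2k}\ln(1/\delta)\rceil$. There are probabilities
$t_1,\dots,t_N\in[p,p+\frac1{2k}]$ and reals $a_1,\dots,a_N$ with
$\sum_j|a_j|\le32^N$ such that the following holds. For every finite ground set
and every family $\calH$ of subsets of size at most $k$,
\[
\Big|\ind[\calH\text{ has no members}]
-\sum_{j=1}^Na_j\Pr_{Z\sim t_j}[Z\text{ hits }\calH]\Big|\le\delta.
\]
\end{theorem}

For $\theta\in[0,1]$ let
$P_\calH(\theta)=\Pr_{Z\sim1-\theta}[Z\text{ hits }\calH]$. This is a polynomial
in $\theta$, so it extends to all complex $\theta$. We begin by bounding it.

\begin{lemma}\label{lem:bounded}
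Suppose all members of $\calH$ have size at most $k$. If $|u-1|<1$, then
$|P_\calH(u^{1/(2k)})|\le1$, where the root is the principal one.
\end{lemma}

\begin{proof}
We first claim that $|P_\calH(\theta)|\le1$ for every such family whenever
\begin{equation}\label{eq:cond}
|1-\theta|\sum_{i=0}^{k-1}|\theta|^i\le1.
\end{equation}
We use induction on the number of members. If there are none, then $P_\calH=1$.
Otherwise take a member $\{v_1,\dots,v_w\}$, and condition on the least $i$ with
$v_i\in Z$. This gives the polynomial identity
\[
P_\calH(\theta)=\sum_{i=1}^w\theta^{i-1}(1-\theta)P_{\calH_i}(\theta).
\]
Here $\calH_i$ is obtained by discarding the members that contain $v_i$, and
deleting $v_1,\dots,v_{i-1}$ from the others. Each $\calH_i$ has fewer members
than $\calH$, so the claim follows from \eqref{eq:cond}.

Next let $\theta_0\in[0,1]$, and let $\calH(Z_0)$ consist of the members of
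$\calH$ that are disjoint from $Z_0$. Then
\[
P_\calH(\theta_0\theta)=\E_{Z_0\sim1-\theta_0}\big[P_{\calH(Z_0)}(\theta)\big].
\]
For $\theta\in[0,1]$ this holds because the union of independent sets
$Z_0\sim1-\theta_0$ and $Z_1\sim1-\theta$ omits each element independently with
probability $\theta_0\theta$. Both sides are polynomials in $\theta$, so it
holds for all complex $\theta$. Hence $|P_\calH(\theta_0\theta)|\le1$ whenever
$\theta$ satisfies \eqref{eq:cond}.

Now write $u^{1/(2k)}=\theta_0\theta$, where
\[
\theta_0=\min(|u|,1)^{1/(2k)},\qquad\theta=e^{\omega/(2k)},\qquad
\omega=\max(\ln|u|,0)+\mathrm{i}\arg u.
\]
Since $\mathrm{Re}\,\omega\ge0$, we have $|\theta|\ge1$ and
$|1-\theta|\le|\omega||\theta|/(2k)$. So the left side of \eqref{eq:cond} is at
most
\[
\tfrac12|\omega|\,|\theta|^k=\tfrac12|\omega|\max(|u|,1)^{1/2}.
\]
The hypothesis $|u-1|<1$ says that $0<|u|<2\cos(\arg u)$. If $|u|\le1$, then
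$|\omega|<\pi/2$ and the last display is below $\pi/4$. If $|u|>1$, then $|u|<2$
and $|\arg u|<\pi/3$, so $|\omega|<1.26$ and the last display is below $0.9$. In
both cases \eqref{eq:cond} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extrap}]
Put $u_0=(1-p)^{2k}$. For $j\in[N]$ let
\[
\zeta_j=1-u_0+\frac{ju_0}{2N},\qquad t_j=1-(1-\zeta_j)^{1/(2k)}.
\]
Since $u_0/2\le1-\zeta_j<u_0$, we have $0<\zeta_j<1$ and
$p\le t_j\le p+\frac1{2k}$. Define
\[
\Psi(\zeta)=\prod_{j=1}^N\frac{\zeta_j-\zeta}{1-\zeta_j\zeta},\qquad
a_j=-\frac{\Psi(0)}{\zeta_j\Psi'(\zeta_j)}.
\]
The Blaschke product $\Psi$ has modulus $1$ on the unit circle, and
$|\Psi(0)|\le(1-u_0/2)^N\le\delta$.

By Lemma~\ref{lem:bounded}, the function
$f(\zeta)=P_\calH((1-\zeta)^{1/(2k)})$ is holomorphic and bounded by $1$ on the
open unit disk. For $\zeta_N<\varrho<1$, the residue theorem gives
\[
f(0)-\sum_ja_jf(\zeta_j)=\frac1{2\pi\mathrm{i}}\oint_{|\zeta|=\varrho}
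\frac{\Psi(0)f(\zeta)}{\zeta\,\Psi(\zeta)}\,d\zeta.
\]
Letting $\varrho\to1$ shows that the left side has modulus at most
$|\Psi(0)|\le\delta$. This is the claimed approximation, because
$f(0)=P_\calH(1)$ indicates that $\calH$ has no members, and
$f(\zeta_j)=\Pr_{Z\sim t_j}[Z\text{ hits }\calH]$.

It remains to bound the coefficients. We have $|\Psi(0)|\le\zeta_j$,
$1-\zeta_i\zeta_j\le2u_0$, and $|\zeta_i-\zeta_j|=u_0|i-j|/(2N)$. Therefore
\[
|a_j|\le\frac1{|\Psi'(\zeta_j)|}
=(1-\zeta_j^2)\prod_{i\ne j}\frac{1-\zeta_i\zeta_j}{|\zeta_i-\zeta_j|}
\le\frac{(4N)^{N-1}}{(j-1)!\,(N-j)!}.
\]
Summing over $j$ gives
$\sum_j|a_j|\le(8N)^{N-1}/(N-1)!\le(8e)^N\le32^N$.
\end{proof}

Our algorithms use Theorem~\ref{thm:extrap} directly, but we also record the
degree bound \eqref{eq:new}.

\begin{corollary}
For $\delta\in(0,1/2]$, every width-$k$ CNF $g$ on $\zo^\ell$ is pointwise
within $\delta$ of a polynomial of degree
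$O(\ell^{2k/(2k+1)}\log^{1/(2k+1)}(1/\delta))$. The implied constant is
absolute.
\end{corollary}

\begin{proof}
We may assume that $\Delta:=\log(1/\delta)\le\ell$. Let
$\theta=(\Delta/\ell)^{1/(2k+1)}$, and apply Theorem~\ref{thm:extrap} with
$p=1-\theta$ and error $\delta/2$. Then
$N=O(\Delta\theta^{-2k})=O(\theta\ell)$. Let $g_Z$ be the conjunction of the
clauses with no variable in $Z$. Taking $\calH$ to be the variable sets of the
clauses falsified by $x$ shows that $\sum_ja_j\E_{Z\sim t_j}[g_Z(x)]$ is within
$\delta/2$ of $g(x)$.

The degree of $g_Z$ is at most $\ell-|Z|$, a binomial random variable with mean
at most $\theta\ell$. By the Chernoff bound it exceeds
$D=6\theta\ell+5N+\Delta+1=O(\theta\ell)$ with probability at most $2^{-D}$.
Dropping these sets $Z$ adds error at most $32^N2^{-D}\le\delta/2$.
\end{proof}

\section{Learning Depth-$3$ Circuits in Time $2^{n(1-\eps/(20\gamma))}$}

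We use the following parameters for the rest of the paper:
\[
m=n^\gamma,\quad S=2^{n^{1-0.99\eps}},\quad\ell=\lfloor n/3\rfloor,\quad
k=\lceil3\ln(2m)\rceil,\quad p=\frac{\eps}{6.2\gamma},\quad\delta=\frac1{4S}.
\]
By our assumption on $\gamma/\eps$, the constant $p$ is as small as we need.
Terms written $O(1)$, $o(n)$ or $2^{-\Omega(n)}$ may depend on $\gamma$ and
$\eps$.

Let $a_j$ and $t_j$ be given by Theorem~\ref{thm:extrap} for these $k$, $p$ and
$\delta$. Since $\ln\frac1{1-p}\le1.01p$, we have
$(1-p)^{-2k}=O(n^{6.06p\gamma})=O(n^{0.98\eps})$. Hence $N=O(n^{1-0.01\eps})$,
and
\begin{equation}\label{eq:W}
W:=\sum_j|a_j|\le2^{o(n)},\qquad p\le t_j\le2p.
\end{equation}

It is convenient to learn a slightly more general class.

\begin{definition}
A function $F:\zo^n\to\zo$ is \emph{representable} if there are at most $S$ CNFs
$g_i$, each with at most $m$ clauses, and reals $\alpha_i$ with
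$\sum_i|\alpha_i|\le S$, such that
\[
(2F(x)-1)\sum_i\alpha_ig_i(x)\ge1\qquad\text{for all }x.
\]
It is \emph{monotonely representable} if the $g_i$ can be chosen without negated
literals.
\end{definition}

If $F$ is representable, then so is $1-F$. An OR of CNFs $g_i$ is represented by
$2\sum_ig_i-1$. So all circuits in Theorem~\ref{thm:main} are representable for
large $n$.

\subsection{Subcubes and width-reducing sets}

Group $3\ell$ of the variables into $\ell$ triples. Each triple has one
\emph{control} variable and two \emph{data} variables. The value of the control
variable selects one of the two data variables to be \emph{live}. The
\emph{address} $z\in\zo^{n-\ell}$ of an input lists its control bits, its
unselected data bits, and the at most two leftover bits.

The inputs with address $z$ form a subcube, which we identify with $\zo^\ell$ by
indexing each live variable by its triple. We write $F|_z$ for the restriction
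of $F$ to this subcube. For a CNF $g$, the CNF $g|_z$ consists of the live parts
of the clauses that $z$ does not satisfy. If $g$ is monotone, then so is $g|_z$.

Call a CNF on $\zo^\ell$ \emph{$\eta$-tame} if there is a set $Y\subseteq[\ell]$
with $|Y|\le\eta\ell$ such that every clause has at most $k$ variables outside
$Y$. The next lemma adapts the greedy construction and moment bound of
\cite{CFPS26} to our fixed partition.

\begin{lemma}\label{lem:tame}
Let $g$ be a CNF on $\zo^n$ with at most $m$ clauses, and let $\eta>0$. Then
$g|_z$ is $\eta$-tame for all but a $2^{1-\eta\ell/14}$ fraction of addresses
$z$.
\end{lemma}

\begin{proof}
Start with $Y=\emptyset$. While some clause not satisfied by $z$ has more than
$k$ live variables in triples outside $Y$, take the first such clause and add to
$Y$ every triple that it touches. We bound the final size of $Y$ for a uniformly
random $z$.

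Fix a sequence of clauses $C_1,\dots,C_R$. Let $D_i$ be the set of triples
touched by $C_i$ and by no earlier clause of the sequence. These sets do not
depend on $z$. For $j\in D_i$ define
\[
X_j=\begin{cases}
0&\text{if a non-live variable of triple $j$ satisfies $C_i$,}\\
7/5&\text{if not, and the live variable of triple $j$ occurs in $C_i$,}\\
1&\text{otherwise.}
\end{cases}
\]
The $X_j$ are independent, and each has mean at most $19/20$:
\begin{itemize}
\item If $C_i$ contains neither data variable of the triple, then it contains
the control variable, and the mean is $\frac12$.
\item If it contains exactly one data variable, then the mean is at most
$\frac12\cdot\frac75+\frac14=\frac{19}{20}$.
\item If it contains both, then the mean is at most $\frac12\cdot\frac75$.
\end{itemize}
If the procedure selects exactly this sequence, then $|Y|=\sum_i|D_i|$ and
$\prod_jX_j\ge(7/5)^{kR}$. By Markov's inequality this happens with probability
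at most $(19/20)^{\sum_i|D_i|}(5/7)^{kR}$. Since $(7/5)^3>e$, we have
$(7/5)^k\ge2m$. Summing over all sequences gives
\[
\E_z\big[(20/19)^{|Y|}\big]\le\sum_{R\ge0}m^R(2m)^{-R}=2.
\]
The lemma follows from Markov's inequality and $(20/19)^{14}>2$.
\end{proof}

\subsection{The algorithm and its analysis}

Given a family $\Lambda$, the algorithm runs one copy of Perceptron for each
address, created when that address first appears. It also stores every
counterexample with its correct label. The hypothesis returns the stored label
of an input if there is one, and otherwise consults the Perceptron for the
input's address. Thus each counterexample is a new point, and is a mistake of
that Perceptron.

\begin{lemma}\label{lem:alg}
Suppose that for every $\eta$-tame CNF $g$ on $\zo^\ell$ there is a function
$\tilde g$ with $|\tilde g-g|\le2\delta$ pointwise and
$\|\tilde g\|_\Lambda^2\le K$. Then the algorithm learns every representable $F$
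in time
\[
2^{o(n)}\Big(|\Lambda|^2K\,2^{n-\ell}+|\Lambda|\,2^{n-\eta\ell/14}\Big).
\]
If the hypothesis holds for monotone CNFs, then the conclusion holds for
monotonely representable $F$.
\end{lemma}

\begin{proof}
Call $z$ \emph{hard} if some $g_i|_z$ is not $\eta$-tame. By
Lemma~\ref{lem:tame}, the hard subcubes contain at most
$2S\cdot2^{n-\eta\ell/14}$ points in total. Each point causes at most one
mistake.

For any other address let $Q=\sum_i\alpha_i\,\widetilde{g_i|_z}$. Then
$(2F|_z-1)Q\ge1-2\delta S=1/2$ and $\|Q\|_\Lambda^2\le S^2K$. By
Lemma~\ref{lem:perc}, this subcube causes at most $4|\Lambda|S^2K$ mistakes.
There are $2^{n-\ell}$ addresses, each trial takes time $|\Lambda|\poly(n)$, and
$S=2^{o(n)}$.
\end{proof}

\subsection{Approximating tame CNFs over block features}

As in \cite{CFPS26}, we ignore variables in whole blocks to keep $\Lambda$
small. Set
\[
\eta=\sqrt p,\qquad b=\lceil p^{-1/3}\rceil,\qquad B=\lfloor\ell/b\rfloor,
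\qquad D=\lceil0.98pB\rceil.
\]
Fix $B$ disjoint blocks of $b$ live variables each. For every set of $D$ blocks,
let $\Lambda$ contain the map that sets those blocks to zero. The range of this
map has $2^{\ell-bD}$ points. Since $p$ is small,
\begin{equation}\label{eq:Lambda}
|\Lambda|=\binom BD\le(3/p)^D\le2^{0.01bD}.
\end{equation}

\begin{proposition}\label{prop:general}
For these $\Lambda$ and $\eta$, the hypothesis of Lemma~\ref{lem:alg} holds with
$K=2^{\ell-bD+o(n)}$.
\end{proposition}

\begin{proof}
Let $Y$ witness that $g$ is $\eta$-tame, and call a block \emph{clean} if it
avoids $Y$. Since $p$ is small, at least $B-\eta\ell\ge0.99B$ blocks are clean.
We take the clean blocks as the ground set. For a set $Z$ of clean blocks, let
$g_Z$ be the conjunction of the clauses that meet no block of $Z$. Define
\[
\tilde g=\sum_ja_j\E_{Z\sim t_j}\big[\ind[|Z|\ge D]\cdot g_Z\big].
\]
If $|Z|\ge D$, then $g_Z=g_Z\circ\lambda$ for some $\lambda\in\Lambda$. So
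\eqref{eq:norm} gives $\|\tilde g\|_\Lambda\le W2^{(\ell-bD)/2}$.

Now fix $x$. For each clause falsified by $x$, put into $\calH$ the set of clean
blocks that it meets. These sets have size at most $k$. Moreover, $g(x)=1$
exactly when $\calH$ has no members, and $g_Z(x)=1$ exactly when $Z$ hits
$\calH$. Since $\E|Z|\ge0.99pB$, the Chernoff bound gives
$\Pr[|Z|<D]\le2^{-\Omega(n)}$. By Theorem~\ref{thm:extrap},
\[
|\tilde g(x)-g(x)|\le\delta+W2^{-\Omega(n)}\le2\delta,
\]
where the last step uses that $W$ and $1/\delta$ are at most $2^{o(n)}$.
\end{proof}

\subsection{Concluding the proofs of Theorem~\ref{thm:main} and
Corollary~\ref{cor:deeper}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Combine Lemma~\ref{lem:alg}, Proposition~\ref{prop:general} and
\eqref{eq:Lambda}, noting that $bD=0.98p\ell+O(1)$. The first term of the
running time is at most $2^{n-0.98bD+o(n)}\le2^{n-0.96p\ell}$. The second is at
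most $2^{n-(\sqrt p/14-0.01p)\ell+o(n)}\le2^{n-p\ell}$, since $p$ is small. So
every representable function is learned in time
$2^{n-0.95p\ell}\le2^{n-\eps n/(20\gamma)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deeper}]
We show that these circuits are representable once $\gamma$ is replaced by
$\gamma+1$, and further increased if the condition on $\gamma/\eps$ requires it.

Suppose that $F=\bigvee_{i\le s}G_i(h_1,\dots,h_M)$, where $s,M\le\poly(n)$ and
the $h_j$ are CNFs with at most $m$ distinct clauses in total. Suppose also that
each $G_i:\zo^M\to\zo$ has $1/3$-approximate degree $\tilde O(n^{1-\eps})$.
Standard error reduction gives multilinear polynomials $Q_i$ of degree at most
$L=\tilde O(n^{1-\eps})$ that approximate the $G_i$ within $1/(4s)$. Each $Q_i$
has at most $(M+1)^L$ monomials. By M\"obius inversion, their coefficients have
magnitude at most $2^{L+1}$. A monomial in the $h_j$ is a CNF with at most $m$
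clauses. Hence $4\sum_iQ_i(h_1,\dots,h_M)-2$ shows that $F$ is representable.

For (a), by negating $F$ if necessary we may assume that the output gate is an
OR. Each gate feeding it is an AND of at most $n^{2-2\eps}$ DNFs, that is, a NOR
of as many CNFs. The NOR of $t$ bits has approximate degree $O(\sqrt t)$
\cite{NS94}.

For (b), at each non-bottom gate merge the inputs that are bottom gates or
literals into a single input. This input is a CNF or the negation of one. Thus
$F=G(h_1,\dots,h_M)$, where $G$ is an AND/OR circuit of depth at most $d$ with
$O(n)$ inputs and $O(n)$ gates. Bun, Kothari and Thaler \cite{BKT21} proved that
every such $G$ has approximate degree $\tilde O(n^{1-2^{-d}})$, so we may take
$\eps=2^{-d}$.

In both cases every clause is a literal, a bottom gate, or the negation of a
bottom gate. So there are at most $n^\gamma+2n\le n^{\gamma+1}$ distinct
clauses.
\end{proof}

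\section{Learning Monotone Depth-$3$ Circuits with Larger Savings}

We use the same subcubes and the same algorithm. Only $\Lambda$ and $\eta$
change. We make no attempt to optimize the constants.

\subsection{The syndrome features}

Choose $b=2^r$ with $1/8\le pb\le1/4$, and set
\[
w=\lceil2^{18}b/r\rceil,\qquad\beta=\frac\ell w,\qquad\eta=\frac1{2w},\qquad
G=\Big\lfloor\frac{\ell}{2^{11}b^2}\Big\rfloor,\qquad B=Gb.
\]
The savings will be proportional to $\beta=\Theta(np\log(1/p))$. Since $p$ is
small, $r$ is large, and therefore
\begin{equation}\label{eq:beta}
rB/128\ge\beta-O(1),\qquad B\le\beta/100.
\end{equation}

Fix $T=\lfloor\ell/w\rfloor$ disjoint \emph{chunks} of $w$ live variables each.
Let $U$ be any set of $\lceil T/1024\rceil$ chunks. Its role is to avoid the
width-reducing set. The chunks in $U$ contain at least $Gb^2$ variables, and we
let $V=V(U)$ be the first $Gb^2$ of them. Split $V$, in order, into $G$
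\emph{groups}, each made of $b$ \emph{blocks} of $b$ variables. There are $B$
blocks in all.

Identify the positions within each block with $\F_2^r$. The \emph{syndrome} of
block $j$ in a string $x\in\zo^\ell$ is
\[
\sigma_j(x)=\sum_{v\in\F_2^r}x_{j,v}\,v\in\F_2^r.
\]
Given $x$, the variable at position $v$ of block $j$ in group $i$ receives the
\emph{label} $(i,\sigma_j(x)+v)$. Its second component is the syndrome that the
block would have if this variable alone were flipped.

For a set of labels $Z\subseteq[G]\times\F_2^r$, let $\lambda_{U,Z}(x)$ be
obtained from $x$ by setting to $1$ every variable of $V$ whose label lies in
$Z$. Let $\Lambda$ consist of all the maps $\lambda_{U,Z}$. Taking $Z=\emptyset$
shows that it contains the identity. There are only $B$ labels, so
\eqref{eq:beta} gives
\begin{equation}\label{eq:Lambda2}
|\Lambda|\le(1024e)^{\lceil T/1024\rceil}\,2^B
\le2^{\beta/80+\beta/100+O(1)}\le2^{\beta/40}.
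\end{equation}

\subsection{The maps usually land in a small set}

Fix $U$ and $Z$. Say that block $j$ of group $i$ is \emph{matched} in a string
$y$ if $(i,\sigma_j(y))$ is the one and only label of $Z$ with first component
$i$. Let $A_Z$ be the set of strings $y\in\zo^\ell$ with at least $B/128$
matched blocks. Call $x$ \emph{typical} if at least a quarter of the variables
in $V$ are $0$ in $x$.

\begin{lemma}\label{lem:small}
For every $U$ the following hold.
\begin{itemize}
\item[(a)] $|A_Z|\le2^{\ell-0.99\beta+O(1)}$ for every $Z$.
\item[(b)] If $x$ is typical and $t\in[p,2p]$, then
$\Pr_{Z\sim t}[\lambda_{U,Z}(x)\notin A_Z]\le2^{-\Omega(n)}$.
\item[(c)] At most $2^{\ell-\beta}$ strings are not typical.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The syndromes of a uniformly random $y$ are independent and uniform in
$\F_2^r$. A union bound over sets of blocks gives
$|A_Z|\le2^\ell\cdot2^B\cdot2^{-rB/128}$. Now apply \eqref{eq:beta}.

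(b) Consider a variable of $V$ that is $0$ in $x$. Since $1/8\le tb\le1/2$, its
label is the only label of its group in $Z$ with probability
$t(1-t)^{b-1}\ge1/(16b)$. In that event it is the only variable of its block to
change, and so the block is matched in $\lambda_{U,Z}(x)$. For different
variables of one block these events are disjoint. There are at least $Bb/4$
zeros in $V$, so the expected number of matched blocks is at least $B/64$.

The numbers of matched blocks in the $G$ groups are independent and lie in
$[0,b]$. By Hoeffding's inequality, their sum is below $B/128$ with probability
at most $\exp(-2G/128^2)=2^{-\Omega(n)}$.

(c) By Hoeffding's inequality, the fraction of such strings is at most
$e^{-|V|/8}$. This suffices, since $|V|\ge\ell/2^{11}-O(1)$ and
$\beta\le\ell/2^{18}$.
\end{proof}

\subsection{Approximating tame monotone CNFs}

\begin{proposition}\label{prop:mono}
For these $\Lambda$ and $\eta$, the hypothesis of Lemma~\ref{lem:alg} holds for
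monotone CNFs with $K=2^{\ell-0.99\beta+o(n)}$.
\end{proposition}

\begin{proof}
Let $Y$ witness that the monotone CNF $g$ is $\eta$-tame. It meets at most
$\ell/(2w)$ of the $T$ chunks, so we can choose $U$ with $V(U)\cap Y=\emptyset$.
Write $\lambda_Z$ for $\lambda_{U,Z}$, and define
\[
f(x)=\sum_ja_j\E_{Z\sim t_j}
\big[\ind[\lambda_Z(x)\in A_Z]\cdot g(\lambda_Z(x))\big].
\]
By \eqref{eq:norm} and Lemma~\ref{lem:small}(a), we have
$\|f\|_\Lambda^2\le W^2\,2^{\ell-0.99\beta+O(1)}$.

Fix $x$. For each clause falsified by $x$, put into $\calH$ the set of labels of
its variables in $V$. These sets have size at most $k$, because $V$ avoids $Y$.
By monotonicity, a clause satisfied by $x$ is also satisfied by $\lambda_Z(x)$.
A clause falsified by $x$ becomes satisfied exactly when one of its variables in
$V$ has its label in $Z$. Hence $g(\lambda_Z(x))=1$ exactly when $Z$ hits
$\calH$. If $x$ is typical, then Theorem~\ref{thm:extrap}, \eqref{eq:W} and
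Lemma~\ref{lem:small}(b) give
\[
|f(x)-g(x)|\le\delta+W2^{-\Omega(n)}\le2\delta.
\]

Let $\tilde g$ equal $f$ on typical strings and $g$ on all others. Then
$|\tilde g-g|\le2\delta$ everywhere. The difference $\tilde g-f$ is bounded by
$W+1$, and by Lemma~\ref{lem:small}(c) it is supported on at most
$2^{\ell-\beta}$ points. Since $\Lambda$ contains the identity, \eqref{eq:norm}
gives $\|\tilde g-f\|_\Lambda^2\le(W+1)^2\,2^{\ell-\beta}$. The triangle
inequality completes the proof.
\end{proof}

\subsection{Concluding the proof of Theorem~\ref{thm:mono}}

We have $\eta\ell/14=\beta/28$. By Lemma~\ref{lem:alg},
Proposition~\ref{prop:mono} and \eqref{eq:Lambda2}, every monotonely
representable function is learned in time
\[
2^{o(n)}\big(2^{n+\beta/20-0.99\beta}+2^{n+\beta/40-\beta/28}\big)
\le2^{n-\beta/100}.
\]
This covers monotone OR-AND-OR circuits. If $F$ has a monotone AND-OR-AND
circuit, then $1-F(1-x_1,\dots,1-x_n)$ has a monotone OR-AND-OR circuit with the
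same fan-ins. So if the algorithm exceeds its time bound, we restart it with all
inputs and labels complemented. Since
$\beta=\Omega\big(n(\eps/\gamma)\log(\gamma/\eps)\big)$ with an absolute implied
constant, Theorem~\ref{thm:mono} follows. \qed

\end{document}
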